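# The Exact Residual Exponent of a Variable-Weight Subgradient Extragradient Algorithm for Bilevel Systems of $N$ Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Plubtieng and Yuying for bilevel systems of equilibrium problems averages $N$ steps with weights that may change freely above a bound $\eta$. We determine the worst-case decay exponent of its last residual for each fixed $N\ge2$ and $0<\eta<1/N$, when the lower level consists of unconstrained convex minimization problems with a common solution. The exponent is
$$\nu=\frac{2\eta}{1-(N-4)\eta}.$$
If the upper-level steps $\alpha_n$ are nonincreasing and $1/\alpha_n$ has bounded increments, the residual is $O(\alpha_n^\nu)$, without any error bound. Conversely, for all such steps and all admissible inertial parameters, we construct a system of exactly $N$ problems in $\ell^2$ and a weight sequence for which no larger exponent holds. We also obtain the exact exponent for weights in $[\eta,\bar\eta]$ when $(1-N\eta)/(\bar\eta-\eta)$ is an integer between $1$ and $N-1$.

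**Keywords:** bilevel system of equilibrium problems; variable weights; last iterate; lower bound; proximal algorithm

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g_1,\dots,g_N$ be bifunctions that vanish on the diagonal. Write $\Omega$ for the set of $x\in C$ with $g_i(x,y)\ge0$ for all $y\in C$ and all $i$. The bilevel system of equilibrium problems is to
$$\text{find }x^*\in\Omega\text{ with }f(x^*,y)\ge0\text{ for all }y\in\Omega.\tag{1}$$

Plubtieng and Yuying [1] approached (1) by the modified inertial subgradient extragradient (MISE) algorithm
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n^i=\operatorname{argmin}_{y\in C}\{g_i(w_n,y)+\frac1{2\lambda_n^i}\|y-w_n\|^2\},\\
z_n^i=\operatorname{argmin}_{y\in H_n^i}\{g_i(y_n^i,y)+\frac1{2\lambda_n^i}\|y-w_n\|^2\},\\
z_n=\sum_i\eta_n^iz_n^i,\qquad x_{n+1}\in z_n-\alpha_n\gamma\,\partial_2f(z_n,z_n).
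\end{cases}$$
Here $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, and $H_n^i$ is a half-space (possibly all of $H$) containing $y_n^i$. The step $\lambda_n^i$ changes only if $g_i(w_n,z_n^i)>g_i(w_n,y_n^i)+g_i(y_n^i,z_n^i)$. We have restored the squares on the norms, as the proofs in [1] require.

The convergence theorem of [1] lets the weights $\eta_n^i$ vary arbitrarily in a fixed positive interval. It gives no rate for the residual
$$R_n=\max_i\|w_n-y_n^i\|.$$

Variable weights are classical in projection methods [2,3]. Rates for varying operators are known under Hölder regularity or error bounds [4,5]. Without such assumptions, Sabach and Shtern [6] obtained rates for bilevel iterations with one fixed operator.

Last iterates of stochastic and subgradient methods were analyzed in [7,8]. For randomly sampled smooth convex functions with a common minimizer, Attia et al. [9] proved an upper bound whose exponent depends on the step size. None of these results determines the cost of the freedom that [1] allows in the weights.

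We determine this cost for every fixed $N\geq 2$, when $C=H$ and the lower-level problems are convex minimization problems. Suppose that the weights lie in $[\eta,\bar\eta]$, where $m\bar\eta+(N-m)\eta=1$ for an integer $1\le m\le N-1$. Under the conditions of Section 2, the largest exponent for which $R_n=O(\alpha_n^\nu)$ always holds is
$$\nu=\frac{(m+1)\eta}{(m+2)\eta+m\bar\eta}.\tag{2}$$
The case $m=1$ is that of a lower bound alone. For example, take two problems, weights in $[\frac14,\frac34]$, and $\alpha_n=1/(n+1)$. Then $R_n=O(n^{-1/3})$, and $1/3$ cannot be increased.

The upper bound uses the moving reference point of Zamani and Glineur [8]. We give each function its own coefficient and control these coefficients by a suitable norm.

The lower bound starts from a Gram matrix, as in performance estimation [10]. Its main difficulty is that the extremal path needs many separately weighted functions, while only $N$ are available. We show that the frequency at which $N$ weights switch can play the role of the missing weights. Imitating many operators by a few, through widely separated time scales, is an idea that appears in the divergent products of projections of Paszkiewicz, Kopecká and Müller [11,12].

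## 2. Preliminaries

We write $t_+=\max\{t,0\}$. Let $\varphi:H\to\mathbb R$ be convex and continuous with $\min\varphi=0$. Its Moreau envelope is
$$E(x)=\min_y\{\varphi(y)+\tfrac12\|x-y\|^2\},$$
and the minimizing point is $\operatorname{prox}_\varphi x$. The function $E$ is convex, and both $\operatorname{prox}_\varphi$ and $\nabla E=I-\operatorname{prox}_\varphi$ are nonexpansive [13, Chapter 12]. Consequently,
$$\|\nabla E(x)\|^2\le2E(x),\qquad E(x)\le2E(v)+\|x-v\|^2.\tag{3}$$

**Lemma 1.** *Let $\Psi$ be convex with a $1$-Lipschitz gradient, and let $z=w-\nabla\Psi(w)$. Then, for every $v$,*
$$\|z-v\|^2+2\Psi(z)\le\|w-v\|^2+2\Psi(v).$$

**Proof.** Expand $\|z-v\|^2$ and use $\langle\nabla\Psi(w),v-w\rangle\le\Psi(v)-\Psi(w)$ and $2\Psi(z)\le2\Psi(w)-\|\nabla\Psi(w)\|^2$. ∎

We use the following assumptions.

**Conditions A (the problem).**

1. $C=H$ and $g_i(x,y)=\varphi_i(y)-\varphi_i(x)$, where the $\varphi_i$ are continuous convex functions with a common minimizer $\bar x$.
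2. $\partial_2f(x,x)=\{F(x)\}$, where $F:H\to H$ is strongly monotone and Lipschitz continuous.

**Conditions B (the parameters).**

1. $N\ge2$, $0<\eta<\bar\eta$, and $m\bar\eta+(N-m)\eta=1$ for an integer $1\le m\le N-1$. The vectors $\eta_n=(\eta_n^i)_i$ belong to
$$W=\Big\{\pi\in[\eta,\bar\eta]^N:\sum_i\pi_i=1\Big\}.$$
2. The sequence $\alpha_n\in(0,1)$ is nonincreasing and tends to $0$, and $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$.
3. $\theta,\gamma,\lambda_1^i,\varepsilon_n>0$, and $\varepsilon_n/\alpha_n\to0$.

Condition B(2) implies $\sum\alpha_n=\infty$ and holds for $\alpha_n=(n+1)^{-s}$ with $0<s\le1$. Conditions B are in force from now on. We put
$$K=\frac{\bar\eta}{\eta},\qquad\kappa=\frac{1+mK}{m+1},\qquad\nu=\frac1{1+\kappa},$$
which agrees with (2).

## 3. Main Results

Under Conditions A, the point $y_n^i$ minimizes over all of $H$ the function that defines $z_n^i$. Hence $z_n^i=y_n^i$, and the step sizes never change. After replacing $\varphi_i$ by $\lambda_1^i(\varphi_i-\min\varphi_i)$, the MISE algorithm reads
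$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),&y_n^i&=\operatorname{prox}_{\varphi_i}w_n,\\
z_n&=\sum_i\eta_n^iy_n^i,&x_{n+1}&=z_n-\alpha_n\gamma F(z_n).
\end{aligned}\tag{4}$$
The only properties of the inertia that we use are
$$0\le\theta_n\le\theta,\qquad\|w_n-x_n\|\le\varepsilon_n.\tag{5}$$

Let $p=(m+1)K/(K-1)$. For $b\in(0,\infty)^N$, let $|b|$ be the $\ell^p$-norm of the $m+1$ largest coordinates of $b$.

**Lemma 2.** *For every $\pi\in W$, we have $|b+\pi|\le\exp(\kappa\min_j\pi_j/b_j)\,|b|$.*

**Proof.** Let $A$ index $m+1$ largest coordinates of $b$. We claim that, for every $j$,
$$b_j\sum_{i\in A}\pi_ib_i^{p-1}\le\kappa\pi_j\sum_{i\in A}b_i^p.\tag{6}$$
Both sides are linear in $\pi$, so we may assume that $\pi$ is a vertex of $W$. Then $m$ of its entries equal $\bar\eta$ and the others equal $\eta$.

There is $k\in A$ with $b_k\ge b_j$ and $\pi_k\le\pi_j$: take $k=j$ if $j\in A$, and otherwise take any $k\in A$ with $\pi_k=\eta$. Since $\pi_i\le K\pi_j$, Young's inequality bounds the left side of (6) by
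$$\pi_j\Big(b_k^p+K\sum_{i\in A\setminus\{k\}}b_kb_i^{p-1}\Big)\le\pi_j\Big(\big(1+\tfrac{mK}p\big)b_k^p+K\big(1-\tfrac1p\big)\sum_{i\in A\setminus\{k\}}b_i^p\Big).$$
Both coefficients equal $\kappa$, which proves (6).

Applied to $b+t\pi$, inequality (6) shows that the right derivative of $\log|b+t\pi|$ is at most $\kappa\pi_j/b_j$ for $t\ge0$. Integrate over $[0,1]$. ∎

Let $E_i$ be the Moreau envelope of $\varphi_i$, and define
$$Q_b(x)=\inf_v\Big(\|x-v\|^2+2\sum_ib_iE_i(v)\Big)^{1/2}.$$
This function is $1$-Lipschitz, and $Q_b(x)\le\|x-\bar x\|$.

**Lemma 3.** *Let $\pi\in W$ and $z=\sum_i\pi_i\operatorname{prox}_{\varphi_i}w$. Define $\sigma>0$ by $\sigma(1+\sigma)=\min_i\pi_i/b_i$, and put $b'=(1+\sigma)b+\pi$. Then*
$$Q_b(z)\le\frac{Q_{b'}(w)}{1+\sigma},\qquad|b'|\le e^{(1+\kappa)\sigma}|b|.$$

**Proof.** Test the infimum defining $Q_b(z)$ at $(v+\sigma z)/(1+\sigma)$. By convexity and the choice of $\sigma$,
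$$(1+\sigma)^2Q_b(z)^2\le\|z-v\|^2+2\sum_i\pi_iE_i(z)+2(1+\sigma)\sum_ib_iE_i(v).$$
By Lemma 1 with $\Psi=\sum_i\pi_iE_i$, the right side is at most $\|w-v\|^2+2\sum_ib_i'E_i(v)$. This gives the first inequality. Lemma 2, applied to $(1+\sigma)b$, gives $|b'|\le e^{\kappa\sigma}(1+\sigma)|b|$ and hence the second. ∎

**Theorem 1.** *Under Conditions A and B, the MISE algorithm satisfies $R_n=O(\alpha_n^\nu)$.*

**Proof.** Step 1: Boundedness. We have $\|z_n-\bar x\|\le\|w_n-\bar x\|\le\|x_n-\bar x\|+\varepsilon_n$. For some $c>0$ and all large $n$, the map $I-\alpha_n\gamma F$ is $(1-c\alpha_n)$-Lipschitz. Thus
$$\|x_{n+1}-\bar x\|\le(1-c\alpha_n)\|x_n-\bar x\|+O(\alpha_n),$$
and the iterates are bounded. Hence there is $D$ such that $\|w_n-\bar x\|\le D$ and $\|w_{n+1}-z_n\|\le D\alpha_n$ for all $n$.

Step 2: A backward recursion. Fix $n$ and put $b^0=(1,\dots,1)$. Obtain $\sigma_l$ and $b^{l+1}$ from Lemma 3 with $b=b^l$ and $\pi=\eta_{n-1-l}$. Then
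$$Q_{b^l}(w_{n-l})\le D\alpha_{n-1-l}+\frac{Q_{b^{l+1}}(w_{n-1-l})}{1+\sigma_l}.\tag{7}$$
All coordinates of $b^l$ are at least $1+l\eta$. Therefore $\sigma_l\le1/(1+l\eta)$, and $\sum\sigma_l^2$ is bounded independently of $n$. Lemma 3 now gives
$$\prod_{j<l}(1+\sigma_j)\ge c'\exp\Big(\sum_{j<l}\sigma_j\Big)\ge c'\Big(\frac{|b^l|}{|b^0|}\Big)^\nu\ge c'(1+l\eta)^\nu,$$
where $c'>0$ depends only on $\eta$.

Step 3: Conclusion. Let $\Lambda\ge1/\alpha_1$ bound the increments of $1/\alpha_j$, and put $M=\lfloor1/(2\Lambda\alpha_n)\rfloor$. Then $M\le n/2$, and $\alpha_j\le2\alpha_n$ for $j\ge n-M$. By (3), $R_n\le\sqrt2\,Q_{b^0}(w_n)$. Iterating (7) yields
$$R_n\le\frac{\sqrt2D}{c'}\Big((1+M\eta)^{-\nu}+2\alpha_n\sum_{l<M}(1+l\eta)^{-\nu}\Big)=O(\alpha_n^\nu).\qquad∎$$

The lower bound needs three lemmas. Lemma 4 constructs a polygonal path. Lemma 5 makes a flow with $N$ switching weights follow that path. Lemma 6 links copies of the flow on decreasing time scales.

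**Lemma 4.** *Let $0<\delta<(\kappa-1)/(\kappa+1)$. There are $\rho\in(0,1)$, $c_0\in(0,1]$ and a rational $q>1$ with the following property. Put $r=q^\delta$ and*
$$\Phi(t,l)=\begin{cases}\kappa r^l,&l\le t-2,\\((1-\rho)\kappa+\rho)\,r^l,&l=t-1,\\r^l,&l\ge t.\end{cases}$$
*For every $P$ there are affinely independent points $u_0=0,u_1,\dots,u_P$ of $\mathbb R^P$ such that*
$$r^t+q^t\langle u_{t-1}-u_t,u_l-u_t\rangle\le\Phi(t,l)\qquad(1\le t\le P,\ 0\le l\le P),\tag{8}$$
*with equality for $l=t-1$ and $l=t$, and*
$$\operatorname{dist}(u_P,\operatorname{span}\{u_1,\dots,u_{P-1}\})^2\ge c_0(r/q)^P.\tag{9}$$

**Proof.** The bound on $\delta$ allows us to fix $\rho$ so close to $1$ that
$$(\kappa-1)(1+\rho)>\frac{4\kappa\delta}{1+\delta},\qquad(\kappa-1)\rho>\kappa\delta.\tag{10}$$
Put $A_j=r^{-j}(\kappa-(\kappa-1)\rho^j)$ and
$$d_j=A_{j+1}-A_j=r^{-j}\big((\kappa-1)(1-\rho/r)\rho^j-\kappa(1-1/r)\big).$$

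Let $a=(qr)^{-1/2}$, and let $\mathcal P_a(x)=(1-a^2)/(1-2a\cos x+a^2)$ be the Poisson kernel. The Toeplitz matrix with entries $(r/q)^{|t-l|/2}d_{|t-l|}$ has the symbol
$$(\kappa-1)(1-\rho/r)\,\mathcal P_{\rho a}-\kappa(1-1/r)\,\mathcal P_a.$$
The quotient $\mathcal P_a/\mathcal P_{\rho a}$ is largest at $0$, so the symbol is positive everywhere if it is positive at $0$. As $q\downarrow1$, its value at $0$ tends to $(\kappa-1)(1+\rho)-4\kappa\delta/(1+\delta)$. In the same limit,
$$\sum_{j\ge1}(r/q)^jd_j=\frac{(\kappa-1)(1-\rho/r)\rho}{q-\rho}-\frac{\kappa(1-1/r)}{q-1}\longrightarrow(\kappa-1)\rho-\kappa\delta.$$
By (10), we can fix a rational $q>1$ for which this sum is positive and the symbol is at least some $c_0\in(0,1]$. Since $r^jd_j$ decreases, the terms of the sum change sign at most once, from positive to negative. All its partial sums are therefore nonnegative.

Every finite section of the Toeplitz matrix dominates $c_0I$. Hence there are linearly independent $\Delta_1,\dots,\Delta_P\in\mathbb R^P$ with
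$$\langle\Delta_t,\Delta_l\rangle=(r/q)^td_{t-l}\qquad(l\le t),$$
and the points $u_t=-\Delta_1-\dots-\Delta_t$ satisfy (9).

For $l\le t$, the left side of (8) equals $r^tA_{t-l}=r^l(\kappa-(\kappa-1)\rho^{t-l})$. For $l>t$, it equals $r^t-r^t\sum_{j=1}^{l-t}(r/q)^jd_j\le r^t$. This proves (8) and the cases of equality. ∎

Put $s_t=\sum_{l=1}^tq^{-l}$, and call $[s_{t-1},s_t]$ *stage $t$*. Let $U(s)$ move at constant speed from $u_{t-1}$ to $u_t$ during stage $t$. Let $b_0,\dots,b_P$ be the barycentric coordinates associated with $u_0,\dots,u_P$.

Put $I_0=\{1,\dots,m+1\}$. For $j\in I_0$, let $\pi^{(j)}\in W$ equal $\bar\eta$ on $I_0\setminus\{j\}$ and $\eta$ elsewhere. The mean $\bar\pi$ of these vectors equals $\kappa\eta$ on $I_0$.

**Lemma 5.** *Let $P\ge2$, $r^{P-1}\ge\kappa$ and $\vartheta>0$. There are a Euclidean space $\mathbb E=\mathbb R^P\times\mathbb V$, convex Lipschitz functions $G_1,\dots,G_N$ on $\mathbb E$, a step function $\pi:[0,s_P)\to W$ with rational jump times, and a Lipschitz curve $\Gamma:[0,s_P]\to\mathbb E$ such that:*

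*(a) $G_i(0)=0$, $G_i\ge-1/\eta$, $G_i(u_P,0)-\inf G_i\le r^P$, and $\sum_i\bar\pi_iG_i\ge0$.*

*(b) $\pi=\bar\pi$ during stage $P$, $\Gamma(0)=0$, $\Gamma(s_P)=(u_P,0)$, and $\|\Gamma-(U,0)\|\le\vartheta$.*

*(c) There is a function $e\ge0$ with $\int e\le\vartheta$ such that, for almost every $s$ and all $X$ with $\|X-\Gamma(s)\|\le1$,*
$$\sum_i\pi_i(s)\big(G_i(\Gamma(s))-G_i(X)\big)\le\langle\Gamma'(s),X-\Gamma(s)\rangle+e(s).$$

**Proof.** Step 1: The polygon is a subgradient flow. Put $b_{-1}=b_{P+1}=0$ and
$$\ell_k=(1-\rho)r^kb_k+\rho r^{k-1}b_{k-1}\qquad(0\le k\le P+1).$$
Let $\Sigma=\operatorname{conv}\{u_0,\dots,u_P\}$ and define
$$\psi_k=(\ell_k)_+\quad(0\le k<P),\qquad\psi_P=(\ell_P+\ell_{P+1})_++\Lambda\operatorname{dist}(\cdot,\Sigma),$$
$$\Phi_t=\kappa\sum_{k<t}\psi_k+\sum_{k=t}^P\psi_k.$$
The function $\Phi_t$ is affine on $\Sigma$, and $\Phi_t(u_l)=\Phi(t,l)$. By (8), on $\Sigma$ we have
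$$\Phi_t(u)\ge r^t+q^t\langle u_{t-1}-u_t,u-u_t\rangle,$$
with equality on $[u_{t-1},u_t]$. Also $\Phi_P\ge\kappa$ on $\Sigma$.

Fix $\Lambda$ so large that both inequalities hold on all of $\mathbb R^P$. This is possible because all other terms are Lipschitz. During stage $t$ we then have
$$-U'(s)\in\partial\Phi_t(U(s)).\tag{11}$$

Step 2: The functions. Let $\mu_0$ be the reciprocal of a large integer, and put $\mu_k=\mu_{k-1}^4$. In the rest of this proof, $O(\cdot)$ hides constants independent of $\mu_0$.

Let $Y$ be the space of vectors in $\mathbb R^N$ that are supported on $I_0$ and have sum zero, and let $\mathbb V=Y^P$. For $v=(v_0,\dots,v_{P-1})\in\mathbb V$, put
$$h_{ki}(u,v)=\Big(\frac{\psi_k(u)}{(m+1)\eta}+\frac{v_k^i}{\mu_k}\Big)_+,\qquad\tilde G_i=\psi_P+\mathbf 1_{i\in I_0}\sum_{k<P}h_{ki},$$
and let $G_i=\tilde G_i-\tilde G_i(0)$.

Let $\pi$ be $\bar\pi$ or one of the $\pi^{(j)}$. Then $\pi-\bar\pi\in Y$. Using $\pi_i\ge\eta$ in the first inequality and dropping positive parts in both, we get
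$$\sum_{i\in I_0}\pi_ih_{ki}\ge\psi_k(u),\qquad\sum_{i\in I_0}\pi_ih_{ki}\ge\kappa\psi_k(u)+\frac{\langle\pi-\bar\pi,v_k\rangle}{\mu_k}.\tag{12}$$
For $\pi=\pi^{(j)}$, the first inequality is an equality at
$$v_k=\frac{\mu_k\psi_k(u)}{(m+1)\eta}\big((m+1)\mathbf 1_{\{j\}}-\mathbf 1_{I_0}\big).\tag{13}$$
Thus $\psi_k$ has effective weight $1$ if $v_k$ has time to adapt to the current weights, and weight $\kappa$ if it does not.

We have $\tilde G_i\ge0$, $\tilde G_i(0)\le1/\eta$ and $\tilde G_i(u_P,0)=r^P$. By (12), $\sum_i\bar\pi_i\tilde G_i\ge\Phi_P\ge\kappa$, with equality at $0$. This proves (a).

Step 3: The weights and the curve. Divide each stage $t<P$ into $(m+1)\mu_{t-1}^{-3}$ equal intervals, and use $\pi^{(1)},\dots,\pi^{(m+1)}$ cyclically on them. Use $\bar\pi$ in stage $P$. During stage $t$, define $\Gamma=(U,V_0,\dots,V_{P-1})$ as follows.

For $k<t$, put
$$V_k(s)=-\frac1{\mu_k}\int_{s_{t-1}}^s(\pi-\bar\pi).$$
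The integral vanishes after each cycle. Hence $\|V_k\|/\mu_k=O(\mu_{t-1}^3/\mu_k^2)=O(\mu_0)$.

For $t\le k<P$, on an interval where $\pi=\pi^{(j)}$, let $V_k$ be the vector (13) with $u=U(s)$, multiplied by a trapezoidal cutoff. The cutoff vanishes at both endpoints and equals $1$ outside a fraction $\mu_0$ of the interval. Then $\|V_k\|=O(\mu_k)$, and the variation of $V_k$ over the stage is $O(\mu_t\mu_{t-1}^{-3})=O(\mu_0)$.

All $V_k$ vanish at the ends of every stage. So $\Gamma$ is Lipschitz, and (b) holds for small $\mu_0$.

Step 4: Proof of (c). During stage $t$ we have $\sum_i\pi_i\tilde G_i(\Gamma)\le\Phi_t(U)+e_0(s)$ for a function $e_0\ge0$ that is $O(\mu_0)$ outside the cutoff transitions and $O(1)$ on them. Thus $\int e_0=O(\mu_0)$.

For $X=(u,v)$, use the second inequality of (12) when $k<t$ and the first when $k\ge t$. Together with (11), this gives
$$\sum_i\pi_i\tilde G_i(X)\ge\Phi_t(U)-\langle U',u-U\rangle-\sum_{k<t}\langle V_k',v_k\rangle.$$
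Subtracting, we obtain the inequality in (c) with
$$e=e_0+\sum_{k<t}\|V_k'\|\,\|V_k\|+\sum_{t\le k<P}\|V_k'\|.$$
By Step 3, $\int e=O(\mu_0)$. It remains to take $\mu_0$ small. ∎

The switching times in Lemma 5 are far shorter than the last stage, so we cannot simply let $P$ grow with the number of iterations. We fix $P$ instead, and let each copy of the construction activate a smaller and faster copy.

**Lemma 6.** *Let $\nu'>\nu$, $S\in(0,1]$ and $n_0\ge1$. There are convex $S$-Lipschitz functions $\varphi_i\ge0$ on a Euclidean space, with a common zero of norm $S$, an integer $n_*>n_0$, and weights $\eta_j\in W$ for $n_0\le j<n_*$, with the following property. For any earlier weights in $W$, every sequence satisfying (4) and (5) with $\gamma F=I$ and $x_0=x_1=0$ has*
$$R_j\ge\alpha_j^{\nu'}\quad\text{for some }n_0\le j<n_*.$$

**Proof.** Step 1: Choice of constants. Choose $\delta$ as in Lemma 4 with $(1-\delta)/2<\nu'$. This is possible because $(1-\delta)/2\to\nu$ as $\delta\uparrow(\kappa-1)/(\kappa+1)$. Put
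$$\xi(u,v)=(4+1/\eta)\,b_P(u)-2,\qquad a^2=c_0(4+1/\eta)^{-2}(r/q)^P\le1.$$
By (9), $\xi$ is $(1/a)$-Lipschitz. It equals $-2$ on the first $P-1$ edges of the polygon and $2+1/\eta$ at $u_P$.

Put
$$A=c_1r^P,\qquad\tau=1/\lceil q^P/c_1\rceil,\qquad B=\sqrt{A\tau}.$$
Since $s_P\le1/(q-1)$, we can choose $c_1\in(0,\frac12]$ *independently of $P$* so that
$$Aq^{-P}+2\tau s_P(A+r^P)\le a^2/16.\tag{14}$$
Then $\log B/\log\tau\to(1-\delta)/2$ as $P\to\infty$. Fix $P$ so large that Lemma 5 applies and $B=\tau^{\nu''}$ with $0<\nu''<\min\{\nu',1\}$.

Apply Lemma 5 with $\vartheta=a^2/64$. Let $L$ be the sum of $A/a$ and a common Lipschitz constant of the $G_i$. Below, $C_0$ denotes constants that depend only on the objects chosen so far.

Finally, fix a small $\chi\in(0,1)$ and a large integer $T$, depending only on those objects. We require $L/T\le a/4$, and that every $s_t$ and every jump time of $\pi$ be a multiple of $1/T$.

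Step 2: The system. Let $n$ be large and put $\alpha=\alpha_n$. Let $J$ be the largest integer with $T\tau^{1-J}\le\chi/\alpha$. For $1\le k\le J$, put
$$T_k=T\tau^{k-J},\qquad F_k=\frac{\eta\alpha S^2}{16}A^{k-1},\qquad S_k=\sqrt{F_kT_k}=S_1B^{k-1}.$$
Since $\tau\chi<\alpha T_1\le\chi$, the number $S_1$ lies between two positive constants independent of $n$. The ratios $S_k/T_k$ increase with $k$.

We work in $\mathbb R\times\mathbb E^J$. For a point $x$, let $x[0]$ be its scalar co, and let the *block* $x[k]$ be its $k$th component in $\mathbb E$ divided by $S_k$. Define
$$\varphi_i(x)=\sum_{k=1}^JF_k\big(\xi_{k-1}(x)+G_i(x[k])\big)_+,\tag{15}$$
where
$$\xi_0(x)=\frac2\eta\Big(1+\frac{x[0]}S\Big),\qquad\xi_k(x)=\xi(x[k])\quad(k\ge1).$$
These functions are convex and nonnegative, and they vanish at $(-S,0,\dots,0)$.

Freeze all coordinates except block $k$ at their values in $y_j^i$. Up to an additive constant, $\varphi_i/F_k$ becomes the $L$-Lipschitz function
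$$\Theta^i(X)=\big(\xi_{k-1}(y_j^i)+G_i(X)\big)_++A\big(\xi(X)+G_i(y_j^i[k+1])\big)_+,\tag{16}$$
where the second term is absent if $k=J$. The optimality of $y_j^i$ gives
$$\zeta^i:=T_k(w_j[k]-y_j^i[k])\in\partial\Theta^i(y_j^i[k]),\qquad\|\zeta^i\|\le L,\tag{17}$$
and similarly $|w_j[0]-y_j^i[0]|\le\alpha S/8$.

The same blockwise bounds show that $\varphi_i$ has Lipschitz constant at most $\alpha S/8+JLS_1B^{J-1}/T$. This is less than $S$ for large $n$.

We shall use the following observation for $k\ge1$.

(Z) *If $\xi_k(y_j^i)\le0$ for all $i$ and all $j\le j_1$, then the blocks after block $k$ vanish in $y_j^i$, $x_{j+1}$ and $w_{j+1}$ for $j\le j_1$.*

Indeed, suppose that these blocks vanish in $w_j$. Setting them to zero in $y_j^i$ makes the terms of (15) with index greater than $k$ vanish. It leaves the other terms unchanged and does not increase the distance to $w_j$. By uniqueness of the proximal point, they are already zero. Induction in (4) proves (Z).

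Put $n_1=n$, $n_{k+1}=n_k+s_PT_k$ and $n_*=n_{J+1}$. Choose the weights
$$\eta_j=\bar\pi\quad(n_0\le j<n),\qquad\eta_j=\pi\Big(\frac{j-n_k}{T_k}\Big)\quad(n_k\le j<n_{k+1}),$$
taking $\pi$ right-continuous. All switching times are integers.

Step 3: The iterates before time $n$. We show that, for large $n$,
$$|w_j[0]|\le S/4,\qquad\|w_j[1]\|\le\vartheta\qquad(j\le n).\tag{18}$$
Choose $j_0\ge n_0$, independently of $n$, such that
$$\varepsilon_{j+1}\le\alpha_j\min\{S/8,\ \vartheta S_1/2\}\qquad(j\ge j_0).\tag{19}$$
For $j\le j_0$, (4), (17) and $\theta_j\le\theta$ show that both quantities in (18) are $O(\alpha)$ as $n\to\infty$.

Suppose that (18) holds up to time $j$, where $j_0\le j<n$. Since $\alpha\le\alpha_j$,
$$|w_{j+1}[0]|\le(1-\alpha_j)(S/4+\alpha S/8)+\alpha_jS/8\le S/4.$$
Also $\xi_0(y_j^i)\ge1/\eta$, and (Z) applies with $k=1$. For block $1$ this gives $\Theta^i(X)-\Theta^i(0)\ge G_i(X)$. Hence (17) yields
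$$\langle\zeta^i,w_j[1]\rangle\ge\langle\zeta^i,y_j^i[1]\rangle\ge G_i(w_j[1])-L^2/T_1.$$
Averaging with $\bar\pi$ and using Lemma 5(a), we obtain $\|z_j[1]\|^2\le\vartheta^2+3L^2/T_1^2$. Thus
$$\|w_{j+1}[1]\|\le(1-\alpha_j)\vartheta+\frac{3L^2}{2\vartheta T_1^2}+\frac{\alpha_j\vartheta}2\le\vartheta,$$
because $T_1^{-2}=O(\alpha^2)$. This proves (18). By (Z), all later blocks vanish up to time $n$.

After time $n$, the quantity $|w_j[0]|$ grows by at most $\alpha S/4$ per step. Since $n_*-n\le2s_P\chi/\alpha$, a small $\chi$ ensures that $|y_j^i[0]|\le S/2$. Therefore
$$\xi_0(y_j^i)\ge1/\eta\qquad(j<n_*).\tag{20}$$

Step 4: Every block follows $\Gamma$. Interpolate $(w_j)$ linearly in time, and let $X_k(s)$ be block $k$ at time $n_k+sT_k$. Extend $\Gamma$ and $U$ by constants outside $[0,s_P]$. We claim that, at all times in $[n,n_*]$ and for all $k$,
$$\|X_k(s)-\Gamma(s)\|<a/2.\tag{21}$$

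This holds at time $n$. Suppose that it fails, and argue up to the first time of failure, so that (21) holds with $\le$. At an integer time $j=n_k+sT_k$, the point $y_j^i[k]$ is within $a/2+\vartheta+L/T\le a$ of $(U(s),0)$. Consequently,
$$\xi_k(y_j^i)<0\quad(s\le s_{P-1}),\qquad\xi_k(y_j^i)\ge1/\eta\quad(s\ge s_P).\tag{22}$$
By (Z), block $k\ge2$ vanishes until the last stage of block $k-1$ begins, that is, for $s\le-q^{-P}/\tau$.

Between times $j$ and $j+1$ we have
$$X_k'=-\sum_i\eta_j^i\zeta^i-T_k\alpha_jz_j[k]+T_k(w_{j+1}-x_{j+1})[k].\tag{23}$$
The last two terms have norm at most $C_0\chi$. For the first, use $T_k\alpha_j\le\chi$ and the boundedness of $\Gamma$. For the second, use $T_k/S_k\le T_1/S_1$ and (19).

It follows that $\|X_k(s)-y_j^i[k]\|\le C_0/T$. The subgradient inequality in (17) now gives
$$\frac d{ds}\frac12\|X_k-\Gamma\|^2\le\sum_i\eta_j^i\big(\Theta^i(\Gamma)-\Theta^i(X_k)\big)-\langle\Gamma',X_k-\Gamma\rangle+C_0\Big(\chi+\frac1T\Big).\tag{24}$$

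Consider the contribution to (24) of the second term of (16). For $s\le s_{P-1}$ it is nonpositive, because $y_j^i[k+1]=0$ and $\xi(\Gamma)<0$. Afterwards it is at most $A\|X_k-\Gamma\|/a\le A$.

For the first term of (16), taken together with $-\langle\Gamma',X_k-\Gamma\rangle$, there are three periods.

- *$k\ge2$ and $-q^{-P}/\tau\le s\le0$.* Here $\Gamma=0$ and the weights equal $\bar\pi$. The numbers $\xi_{k-1}(y_j^i)$ are within $L/(aT)$ of $c=\xi_{k-1}(w_j)$. Jensen's inequality and Lemma 5(a) give $\sum_i\bar\pi_i(c+G_i(X_k))_+\ge c_+$. The contribution is therefore at most $2L/(aT)$.
- *$0\le s\le s_P$.* By (20), (22) and $G_i\ge-1/\eta$, the positive part can be removed. By Lemma 5(c), the contribution is at most $e(s)$.
- *$s\ge s_P$.* The positive part can again be removed, and $\Gamma=(u_P,0)$. By Lemma 5(a), the contribution is at most $r^P$. This period has length at most $s_P\sum_{l\ge1}\tau^l\le2\tau s_P$.

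Integrating (24) and using (14) and (18), we obtain
$$\frac12\|X_k-\Gamma\|^2\le\frac{\vartheta^2}2+\vartheta+\frac{a^2}{16}+C_0\Big(\chi+\frac1T\Big)<\frac{a^2}8$$
for small $\chi$ and large $T$. This contradicts the failure of (21).

Step 5: The residual. By (21), $\xi(X_J)$ increases by more than $1$ over $[0,s_P]$. Hence $\|X_J'\|\ge a/s_P$ during some step $j\in[n_J,n_*)$. For small $\chi$, (23) shows that $\|\zeta^i\|\ge a/(2s_P)$ for some $i$.

Since $\tau^{J-1}=T/T_1\ge\alpha$, we conclude that
$$R_j\ge\frac{aS_J}{2s_PT}\ge\frac{aS_1}{2s_PT}\,\alpha^{\nu''}\ge\alpha^{\nu'}\ge\alpha_j^{\nu'}$$
when $n$ is large enough. ∎

**Theorem 2.** *Fix $N$, $W$, and any parameters $\alpha_n,\varepsilon_n,\theta,\gamma,\lambda_1^i$ satisfying Conditions B. There are a problem (1) on $C=H=\ell^2$ and weights $\eta_n\in W$ such that the MISE algorithm started at $x_0=x_1=0$ satisfies*
$$\limsup_{n\to\infty}\frac{R_n}{\alpha_n^{\nu'}}=\infty\qquad\text{for every }\nu'>\nu.$$
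*The problem satisfies Conditions A as well as Conditions I and II of [1].*

**Proof.** Step 1: The problem. For $l=1,2,\dots$, apply Lemma 6 with exponent $\nu+1/l$ and $S=2^{-l}$. Take $n_0=1$ the first time, and afterwards let $n_0$ be the preceding $n_*$. This defines all the weights, together with spaces $H_l$, functions $\varphi_i^l$ and common zeros $\bar x_l$.

On $H=\bigoplus_lH_l\cong\ell^2$, put
$$\varphi_i(x)=\sum_l\varphi_i^l(x_l),\qquad g_i(x,y)=\frac{\varphi_i(y)-\varphi_i(x)}{\lambda_1^i},\qquad f(x,y)=\frac{\langle x,y-x\rangle}\gamma.$$

Step 2: The hypotheses. Since $0\le\varphi_i^l(x_l)\le2^{-l}\|x_l-\bar x_l\|$, the series converges uniformly on bounded sets. Each term depends on finitely many coordinates. Thus $\varphi_i$ is convex, Lipschitz and weakly sequentially continuous, and it vanishes at $(\bar x_l)_l\in H$.

It follows that $g_i$ is monotone and jointly weakly continuous in the sense of [1], and that $g_i(x,\cdot)$ is convex and subdifferentiable. The Lipschitz-type inequality holds because $g_i(x,y)+g_i(y,z)=g_i(x,z)$.

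The bifunction $f$ is affine in $y$, weakly upper semicontinuous in $x$, and $(1/\gamma)$-strongly monotone. Its diagonal subdifferential is $F=I/\gamma$. The restriction on $\gamma$ in [1] becomes $\gamma<2\gamma$.

Step 3: The residual. The proximal maps act separately on the spaces $H_l$. The $H_l$-component of the iteration therefore satisfies (4) and (5), with the numbers $\theta_n$ of the full iteration. By Lemma 6, $R_{j_l}\ge\alpha_{j_l}^{\nu+1/l}$ along a sequence $j_l\to\infty$. This proves the theorem. ∎

**Remark 1.** The slow iterates are exceptional. Firm nonexpansiveness of the proximal maps gives
$$\|w_{j+1}-\bar x\|^2\le\|w_j-\bar x\|^2-\eta R_j^2+O(\alpha_j).$$
Hence the mean of $R_j^2$ over $n\le j\le n+1/\alpha_n$ is $O(\alpha_n)$. Since $\nu<1/2$, Theorem 2 shows that this estimate does not pass to the last iterate, even for two problems and an arbitrarily short weight interval around $1/2$.

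## 4. Numerical Values of the Exponent

Take $\alpha_n=1/(n+1)$ and $\varepsilon_n=1/(n+1)^2$, as in the experiments of [1]. Theorems 1 and 2 give $R_n=O(n^{-\nu})$ with the optimal exponents in Table 1. The entries are evaluations of (2), not experimental results.

**Table 1.** Optimal exponents under Conditions A.

| $N$ | Weight interval | $m$ | $\nu$ |
|---|---|---|---|
| 2 | $[1/4,\,3/4]$ | 1 | $1/3$ |
| 4 | $[1/8,\,3/8]$ | 2 | $3/10$ |
| 10 | $[1/20,\,3/20]$ | 5 | $3/11$ |
| 2 | $[1/10,\,9/10]$ | 1 | $1/6$ |
| 10 | $[1/20,\,11/20]$ | 1 | $1/7$ |

The first three rows all have $\bar\eta/\eta=3$. The ratio of the weights therefore does not determine the exponent. It also matters how many weights can be large at once.

## 5. Conclusions

For a fixed number of unconstrained convex minimization problems with a common solution, and under Conditions B, the worst-case residual exponent of the MISE algorithm is exactly (2). No admissible choice of the inertial parameters or the proximal step sizes improves it.

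The example satisfies all the hypotheses of [1], so it limits any rate that could be added to the convergence theorem there for arbitrary admissible weights. It concerns this algorithm and is not an oracle lower bound. The upper bound is proved only under Conditions A. We have not determined the exponent when $(1-N\eta)/(\bar\eta-\eta)$ is a noninteger between $1$ and $N-1$.
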